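# AN ORDER BARRIER FOR SURFACE RECONSTRUCTION VIA $L^1$-MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dobrev, Guermond, and Popov reconstruct a surface $u$ from point values by minimizing the $L^1$-norm of the Hessian, plus $\alpha$ times the gradient jumps, over cubic finite elements. Their error estimate is of second order, like that of bilinear interpolation. We ask whether some minimizer does better for smooth data, at least away from the boundary. On quasi-uniform rectangular meshes the answer is in general negative, for every degree $k\ge3$: near a generic point of the curve $u_{xx}=0$, every minimizer has maximum error at least $ch^2$. On uniform meshes with $\alpha>1$, the same lower bound holds in $L^1$ for a family of data bounded in $C^\infty$. For a fixed smooth $u$ with one simple inflection curve and $u_{xy},u_{yy}>0$, the best $L^q$-error among interpolants with energy within a small multiple of $h^{4/3}$ of the minimum has exact order $h^{2+2/(3q)}$. This last result assumes $\alpha>1$, exact integration, and either $k\ge4$ or irregularly spaced rows.

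**Key words.** finite elements, $L^1$-minimization, $L^1$-splines, surface reconstruction, order barrier

**AMS subject classifications.** 41A15, 41A25, 41A40, 65D07

## 1. Introduction.

Lavery [8, 9] observed that interpolating splines which minimize the $L^1$-norm of their second derivatives are largely free of the oscillations of classical splines. Dobrev, Guermond, and Popov [2] replaced his $C^1$ splines by continuous cubic finite elements and penalized the jumps of the normal derivative. They proved that on quasi-uniform meshes every minimizer $u_h$ satisfies

$$\|u-u_h\|_{L^1}+h\|\nabla(u-u_h)\|_{L^1}\le Ch^2|\nabla u|_{BV};\tag{1.1}$$

see [2, Propositions 2.2 and 2.4]. For $L^1$-splines on triangulations and their convergence, see Lai and Wenston [7] and Lai [6].

Bilinear interpolation also satisfies (1.1), whereas cubics can approximate a smooth function to fourth order. Does the minimization ever deliver this extra accuracy?

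Two precautions are needed to make the question meaningful. First, one should stay away from the boundary. Splines that minimize a quadratic energy also have global order two [3], but the order can be raised by changing the boundary treatment [14]. Thin plate splines attain order four in the interior of a uniform grid [1], and in $L^2$ for compactly supported functions [5]. Second, one should allow the *best* minimizer. The $L^1$ functional is unchanged by local variations that preserve the signs of the second derivatives, so the existence of one inaccurate minimizer says little.

We show that the order remains two even with both precautions. The meshes are rectangular, and the degree $k\ge3$ is arbitrary.

- Suppose that $u_{xx}=0$ and $u_{xxx}u_{xxy}u_{xy}u_{yy}\ne0$ at an interior point. Then, in any fixed neighborhood of that point, every minimizer has error at least $ch^2$, and its Hessian does not converge uniformly (Theorem 3.1). This happens even for cubic polynomials.
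- On uniform meshes with penalty $\alpha>1$, the exponent in (1.1) cannot be raised by using any $C^r$-norm on the right, an interior square on the left, and the best minimizer (Theorem 4.1).
- If $u_{xx}$ vanishes to odd order $m$ on a curve and $u_{xy},u_{yy}>0$, then errors of size $h^2$ fill a layer of width $h^{2/(m+2)}$. This width is sharp among near-minimizers (Theorem 5.1). Here we assume $\alpha>1$, exact integration, and either $k\ge4$ or irregularly spaced rows.

The first two results cover the interpolation problem solved in [2, section 4], including its quadrature rules. We know of no earlier interior lower bounds of this kind. The barrier is a two-dimensional effect (Remark 3.2). In this respect it recalls the theorem of Goodman and LeVeque [4] on total variation diminishing schemes, although the proofs are unrelated.

Section 2 sets up the problem. Sections 3, 4, and 5 treat the three results in turn, and the longer proof of Theorem 5.1 is given in the appendix.

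## 2. The reconstruction problem.

**2.1. The finite element setting.** Let $\Omega=(0,1)^2$ be divided into cells $T$ by lines $x=x_i$ and $y=y_j$, with all steps in $[\kappa h,h]$ for a fixed $\kappa>0$. We write $K_j=(y_j,y_{j+1})$ and $h_j=|K_j|$. Fix $k\ge3$, and let $X_h$ be the space of continuous functions that have degree at most $k$ in each variable on each cell. Set

$$Y_h=\{v\in X_h: v=u\text{ at the vertices}\},\qquad W_h=\{w\in X_h\cap C^1: w=0\text{ at the vertices}\}.$$

Derivatives are taken cellwise, except that $D_{xx}$ denotes the distributional derivative. On an interior edge $F$, the jump $[\partial_nv]$ is the right minus the left value of $v_x$, or the upper minus the lower value of $v_y$. We write $\|\cdot\|_T$ for the maximum norm on $T$, and $a^\pm=\max(\pm a,0)$. Positive constants $c,C$ may depend on $k,\kappa,\alpha$, and the fixed functions under discussion, but not on the mesh. Inverse inequalities for polynomials on a cell are used freely.

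**2.2. The functionals.** For $0<\alpha<\infty$, the semidiscrete functional of [2] is

$$\widetilde J_h(v)=\sum_T\int_T\big(|v_{xx}|+2|v_{xy}|+|v_{yy}|\big)+\alpha\sum_F\int_F|[\partial_nv]|.\tag{2.1}$$

We also allow $\alpha=\infty$. This means that $Y_h$ is restricted to $C^1$ functions and the edge terms are dropped, which gives tensor product $L^1$-splines.

The fully discrete functional $J_h$ uses Gauss rules with $k\times(k+1)$, $k\times k$, and $(k+1)\times k$ points for the three cell terms, and $k+1$ points on edges. For $k=3$ these are the rules of [2, section 2.5]. Each rule gives a norm equivalent to the $L^1$-norm on the polynomials to which it is applied.

The letter $J$ stands for either functional. We write $\nu_1,\nu_2,\nu_3$ for the measures, Lebesgue or discrete, in its three cell terms. A *minimizer* is a minimizer of $J$ over $Y_h$.

Variations in $W_h$ do not change the edge terms. Hence the usual optimality condition of $L^1$-approximation [12] associates with a minimizer $v$ functions $\sigma_1,\sigma_2,\sigma_3$ with values in $[-1,1]$ such that

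$$\int\sigma_1w_{xx}\,d\nu_1+2\int\sigma_2w_{xy}\,d\nu_2+\int\sigma_3w_{yy}\,d\nu_3=0\qquad\forall w\in W_h.\tag{2.2}$$

They equal the signs of $v_{xx},v_{xy},v_{yy}$, respectively, wherever these derivatives are nonzero.

**2.3. A local projector.** In one variable, interpolate on each mesh interval the values and first derivatives at both ends, and the values at $k-3$ equally spaced interior points. Let $\Pi$ denote this operator, and also its tensor product applied cell by cell.

The operator $\Pi$ maps continuous, cellwise smooth functions into $X_h$ and preserves vertex values. For smooth $\theta$ and $e\in X_h$,

$$[\partial_n\Pi(\theta e)]=\Pi(\theta[\partial_ne])\quad\text{on each interior edge}.\tag{2.3}$$

We put $U=\Pi u\in Y_h\cap C^1$. If $u\in C^2(\overline\Omega)$, then $|D^2U|\le C$ and $|u-U|\le Ch^2$. If $u\in C^4(\overline\Omega)$, then $|D^j(u-U)|\le Ch^{4-j}$ for $j\le2$.

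The following auxiliary bound is a routine application of Widman's hole-filling argument [13].

**Lemma 2.1.** *Let $u\in C^2(\overline\Omega)$, let $A\subset\Omega$ be measurable, and let $0\le\Lambda\le h^{-2}$. If $v$ minimizes $J(v)+\Lambda\|v-U\|_{L^1(A)}$ over $Y_h$, then $|v-U|\le Ch^2$, with $C$ independent of $A$ and $\Lambda$.*

*Proof.* Since $e=v-U$ vanishes at the vertices, $\|e\|_T\le C\int_T|D^2e|$ on every cell. Fix a closed cell $Q_0$, and let $Q_{n+1}$ be the union of the closed cells that meet $Q_n$. Let $E_n$ be the part of $J(e)$ coming from the cells and edges contained in $Q_n$.

Take $\theta=1$ on $Q_n$ and $\theta=0$ outside $Q_{n+1}$, with $|D^j\theta|\le Ch^{-j}$. Comparing $v$ with $v-\Pi(\theta e)$ and using (2.3), we obtain

$$E_n\le C(E_{n+1}-E_n)+C(n+1)^2h^2.$$

Thus $E_n\le\vartheta E_{n+1}+C(n+1)^2h^2$ with a fixed $\vartheta<1$. The sequence $E_n$ is eventually constant, so iteration gives $E_0\le Ch^2$. ∎

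## 3. The barrier in the maximum norm.

**Theorem 3.1.** *Let $u\in C^2(\overline\Omega)$, and let $B=[x',x'']\times[y',y'']\subset\overline\Omega$. Assume that $u_{xy}u_{yy}\ne0$ on $B$, and that there are $\xi_0,\xi_1\in(x',x'')$ such that*

1. *$u_{xx}(\xi_0,\cdot)$ has no zero in $[y',y'']$;*
2. *$u_{xx}(\xi_1,\cdot)$ takes both signs in $(y',y'')$.*

*Then there are $c,h_0>0$, independent of $\alpha\in(0,\infty]$, such that for $h<h_0$ every minimizer $u_h$ of $\widetilde J_h$ or $J_h$ satisfies*

$$\|D^j(u-u_h)\|_{L^\infty(B)}\ge ch^{2-j},\qquad j=0,1,2.$$

By Lemma 2.1 these orders are exact. For $u\in C^3$, the hypotheses hold in a suitable thin rectangle inside any neighborhood of an interior point where $u_{xx}=0$ and $u_{xxx}u_{xxy}u_{xy}u_{yy}\ne0$. An example is

$$u=\big(x-\tfrac{1+y}3\big)^3+2xy+2y^2,\tag{3.1}$$

which itself belongs to $X_h$.

The proof uses the cubic Hermite slope functions. With $t\in(0,1)$ the local coordinate on each interval, set

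$$\phi_j=h_jt(1-t)^2\ \text{ on }K_j,\qquad\phi_j=-h_{j-1}t^2(1-t)\ \text{ on }K_{j-1},$$

and $\phi_j=0$ elsewhere. This function is $C^1$ and vanishes at all nodes.

**Lemma 3.2.** *Let $\mu$ be a finite nonnegative measure on $[y_a,y_b]$ with $\int\phi_j\,d\mu=0$ for $a<j<b$. Then the numbers $\mu(K_j)$, $a\le j<b$, are all zero or all positive.*

*Proof.* The function $\phi_j$ is negative on $K_{j-1}$ and positive on $K_j$. Hence $\mu(K_{j-1})=0$ if and only if $\mu(K_j)=0$. ∎

**Lemma 3.3.** *Let $v$ be a minimizer and $Q$ a rectangle made of cells. Suppose that $v_{xy}$ and $v_{yy}$ each have a constant strict sign on $Q$, and that $v_{xx}>0$ on one column of $Q$. Then no column of $Q$ contains both a cell on which $v_{xx}>0$ and a cell on which $v_{xx}<0$.*

*Proof.* Let $I_0$ be the base of the given column and $I_1$ the base of any other column of $Q$. Set $f''=1$ on $I_1$ and $f''=0$ outside $I_0\cup I_1$. On $I_0$, let $f''$ be the affine function for which $\int f''=\int xf''=0$. Two integrations give a $C^1$ cubic spline $f$ supported in the convex hull of $\overline{I_0\cup I_1}$.

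For each line $y=y_j$ crossing the interior of $Q$, the function $w=f(x)\phi_j(y)$ lies in $W_h$ and is supported in $Q$. Its second derivatives have integral zero, and the Gauss rules integrate them exactly. Since $\sigma_2$ and $\sigma_3$ are constant on $Q$, (2.2) reduces to

$$\int(1-\sigma_1)f''\phi_j\,d\nu_1=0.$$

On the column over $I_0$ we have $\sigma_1=1$. Therefore the measure $\mu(A)=\int_{I_1\times A}(1-\sigma_1)\,d\nu_1$ satisfies the hypothesis of Lemma 3.2. It vanishes on $K_j$ if $v_{xx}>0$ on $I_1\times K_j$, and it is positive on $K_j$ if $v_{xx}<0$ there. ∎

*Proof of Theorem 3.1.* Replacing $u$ by $-u$ if necessary, assume that $u_{xx}(\xi_0,\cdot)>0$. Let $Q$ be the union of the cells contained in $B$.

By continuity there is $\delta>0$ with the following property for small $h$. If $|D^2(u-u_h)|<\delta$ on $Q$, then $u_h$ satisfies the hypotheses of Lemma 3.3, while a column through $\xi_1$ contains a cell of each sign. As this is impossible, $\|D^2(u-u_h)\|_T\ge\delta$ for some $T\subset B$.

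Let $P$ be the quadratic Taylor polynomial of $u$ at the center of $T$. Then $\|D^j(u-P)\|_T=o(h^{2-j})$ uniformly in $T$, while

$$\|D^j(P-u_h)\|_T\ge ch^{2-j}\|D^2(P-u_h)\|_T.$$

The result follows. ∎

*Remark 3.1.* Only variations in $W_h$ supported in $B$ were used. The theorem therefore survives any change of boundary treatment outside $B$. It also holds for the relaxed functional [2, (2.12)] with vertex data and any fidelity parameter $\beta$.

*Remark 3.2.* In one variable, minimality under local variations does not force such a loss. Take $u=x^3$ with nodes $(i+\frac12)h$, and modify its cubic Hermite interpolant by giving it slope $h^2/4$ at $\pm h/2$. The resulting spline $v$ has error $O(h^3)$. It is affine on the middle interval, convex to the right of it, and concave to the left.

For $\sigma=\max(-1,\min(1,2x/h))$ we have $\sigma v''=|v''|$. Also $\int\sigma\,D_{xx}z=0$ for every compactly supported continuous spline $z$ vanishing at the nodes. So for $\alpha\ge1$ no such $z$ lowers the energy.

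## 4. The barrier in the mean.

Theorem 3.1 leaves open the possibility that the bad cells are always few. We now show that they can cover a fixed fraction of the domain.

**Theorem 4.1.** *Let the mesh be uniform, and let $1<\alpha\le\infty$. There are functions $u^h$, converging in $C^\infty(\overline\Omega)$ as $h\to0$, such that for small $h$ every minimizer $u_h$ of $\widetilde J_h$ or $J_h$ with data $u^h$ satisfies*

$$\|u^h-u_h\|_{L^1(B)}\ge ch^2,\qquad\|\nabla(u^h-u_h)\|_{L^1(B)}\ge ch,\qquad B=[\tfrac14,\tfrac34]^2.$$

We construct one minimizer, together with a certificate of optimality that constrains all the others.

**4.1. A univariate problem.** Let $\nu$ be Lebesgue measure on $[0,1]$ if $J=\widetilde J_h$, and the composite $(k+1)$-point Gauss rule if $J=J_h$. Let $y_a$ be the first node with $y_a\ge\sqrt h$, and put $I=[y_a,1-y_a]$. Let $M$ be the space of $C^1$ splines of degree $k$ that vanish at all nodes and outside $I$.

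Fix $p\in C_c^\infty(\frac14,\frac34)$ taking both signs, and let $p_h$ minimize the $L^1(\nu)$-norm over $\Pi p+M$. By optimality there is a function $\sigma$, which we take to be zero outside $I$, such that

$$|\sigma|\le1,\qquad\sigma p_h=|p_h|,\qquad\int\sigma b\,d\nu=0\quad\forall b\in M.\tag{4.1}$$

**Lemma 4.2.** *We have $\|p_h\|_{L^\infty(K_j)}\le C\exp(-c\operatorname{dist}(K_j,\operatorname{supp}p)/h)$. For small $h$, there is no $K_j\subset I$ on which $\sigma=1$ $\nu$-almost everywhere.*

*Proof.* Repeat the proof of Lemma 2.1 in one variable, with $Q_0=\overline K_j$ and $E_n=\int_{Q_n}|p_h-\Pi p|\,d\nu$. This gives

$$E_n\le\vartheta E_{n+1}+C\int_{Q_{n+1}}|\Pi p|\,d\nu.$$

The last integral is $O((n+1)h)$, and it vanishes until $Q_{n+1}$ meets $\operatorname{supp}p$. Iteration proves the bound.

If $k\ge4$, the second claim follows from (4.1) with $b=t^2(1-t)^2$ on $K_j$.

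Let $k=3$, and suppose that $\sigma=1$ on some $K_j\subset I$. On a uniform mesh $\int\phi_i\,d\nu=0$, so Lemma 3.2 applies to $(1-\sigma)\nu$ on $I$. It gives $\sigma=1$, and hence $p_h\ge0$, $\nu$-almost everywhere on $I$. On the other hand, the integral of a $C^1$ cubic spline between two nodes differs from its trapezoidal sum by $h^2/12$ times the difference of the end slopes. Since $|p_h'|\le C/h$,

$$\int_{y_i}^{y_l}p_h\,d\nu=\int_{y_i}^{y_l}p\,dy+O(h).$$

This is negative when $[y_i,y_l]$ approximates a fixed interval on which $p<0$, a contradiction. ∎

**4.2. The data.** Fix a convex $g\in C^\infty(\mathbb R)$ with $g''=1$ on $[\frac15,\frac45]$ and $g''=0$ outside $[\frac16,\frac56]$. With $B_3$ the centered cubic B-spline, put

$$g_h(x)=\sum_ig(ih)B_3(x/h-i),\qquad g^h(x)=\tfrac16\big(g(x-h)+4g(x)+g(x+h)\big).$$

These two functions agree at the nodes. The derivative $g_h''$ is the piecewise linear interpolant of the second difference quotients of $g$. It is therefore nonnegative, and for small $h$ it equals $1$ on $[\frac29,\frac79]$ and vanishes outside $[\frac17,\frac67]$.

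Let $r$ be the $C^1$ quadratic spline with $r''=\mathbf 1_I$ and $r(0)=r'(0)=0$. Using a smooth bump at each node, choose $r^h$ equal to $r$ at the nodes, with $\|r^h\|_{C^l}\le C_lh^{-l}$ for all $l$. Put $\delta=e^{-1/\sqrt h}$ and, for a small fixed $\varepsilon>0$,

$$\begin{aligned}u^h&=xy+g^h(y)+\delta r^h(y)+\varepsilon h^2g^h(x)p(y),\\ v^*&=xy+g_h(y)+\delta r(y)+\varepsilon h^2g_h(x)p_h(y).\end{aligned}$$

Then $u^h\to xy+g(y)$ in $C^\infty$, and $v^*\in X_h\cap C^1$ interpolates $u^h$.

By Lemma 4.2, $h^2|p_h''|\le C$ everywhere, and $h^2|p_h''|\le C\delta$ outside $[\frac29,\frac79]$. We can therefore fix $\varepsilon$ so that, for small $h$,

$$v^*_{xy}>0\ \text{ and }\ v^*_{yy}\ge0\ \text{ in }\Omega,\qquad v^*_{xx}=v^*_{yy}=0\ \text{ for }y\notin I.\tag{4.2}$$

**4.3. The certificate.** Let $\chi$ be continuous, piecewise linear on the mesh, and zero outside $(0,1)$. For $v\in X_h$, integration by parts gives

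$$\Lambda^x_\chi v(y):=\int\chi v_{xx}\,dx+\sum_{0<x_i<1}\chi(x_i)[v_x](x_i,y)=\sum_{0\le x_i\le1}[\chi'](x_i)\,v(x_i,y).\tag{4.3}$$

Define $\Lambda^y_\chi v(x)$ in the same way. For a node $\xi$, let $\chi_\xi(t)=\min(1,t/\xi,(1-t)/\xi)$ on $[0,1]$. Put $\omega=\chi_\xi$ for some node $\xi\in[\frac18,\frac17]$, and put $\tau=\chi_{y_a}$.

**Lemma 4.3.** *For small $h$, every minimizer $v$ with data $u^h$ satisfies $[v_x]=0$, and $\sigma(y)v_{xx}=|v_{xx}|$ $\nu_1$-almost everywhere.*

*Proof.* For $v\in Y_h$ define

$$\begin{aligned}G_1&=\int\big(|v_{xx}|-\omega(x)\sigma(y)v_{xx}\big)\,d\nu_1+\sum_i\int\big(\alpha|[v_x]|-\omega(x_i)\sigma[v_x]\big)\,d\nu(y),\\G_2&=2\int\big(|v_{xy}|-v_{xy}\big)\,d\nu_2,\\G_3&=\int\big(|v_{yy}|-\tau(y)v_{yy}\big)\,d\nu_3+\sum_j\int\big(\alpha|[v_y]|-\tau(y_j)[v_y]\big)\,d\nu(x).\end{aligned}$$

All integrands are nonnegative. They vanish for $v=v^*$, by (4.1) and (4.2). Put $e=v-v^*$. Since $\int e_{xy}=0$, the exactness of the Gauss rules gives

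$$J(v)-J(v^*)=G_1+G_2+G_3+\int\sigma\,\Lambda^x_\omega e\,d\nu+\int\Lambda^y_\tau e\,dx.\tag{4.4}$$

By (4.3), $\Lambda^y_\tau e$ is a combination of the traces of $e$ at $y=0,\,y_a,\,1-y_a,\,1$, with coefficients $\pm1/y_a$. Each trace vanishes at the nodes. Each lies on a side of a row $S$ outside $[0,1]\times I$, where $\sigma=v^*_{xx}=0$. Hence

$$\int|e(x,y_j)|\,dx\le h^2\int|e_{xx}(x,y_j)|\,dx\le Ch\int_S|v_{xx}|\le ChG_1.$$

The last term of (4.4) is thus at most $C\sqrt h\,G_1$ in modulus.

Next, $b=\Lambda^x_\omega e$ vanishes at the nodes and is a combination, with bounded coefficients, of four vertical traces of $e$. Remove each derivative jump of $b\mathbf 1_I$ by subtracting a multiple of one half of $\phi_j$, chosen to be supported in $I$. The result lies in $M$. Let $K$ be the union of the two mesh intervals adjacent to $I$ from outside. By (4.1), and Rolle's theorem on these two intervals,

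$$\Big|\int\sigma b\,d\nu\Big|\le Ch^2\Big(\sum_j|[b'](y_j)|+\int_K|b''|\Big)\le Ch\Big(\sum_j\int|[v_y]|\,dx+\int_{(0,1)\times K}|v_{yy}|\Big).$$

The last sum is at most $CG_3$, because $\alpha>1$. On $K$ we have $1-\tau=\operatorname{dist}(y,I)/y_a$, so norm equivalence bounds the last integral by $C(y_a/h)G_3$. Thus $|\int\sigma b\,d\nu|\le C\sqrt h\,G_3$.

For small $h$, (4.4) now gives $J(v)-J(v^*)\ge\frac12(G_1+G_2+G_3)$. Every minimizer therefore has $G_1=0$, which implies both claims. ∎

*Proof of Theorem 4.1.* Let $s\in[\frac1{10},\frac18]$ be a multiple of $h$, and let $x_i\in[\frac38,\frac58]$. Apply (4.3) with $\chi=(s-|x-x_i|)^+$. By Lemma 4.3, the second difference

$$b(y)=u_h(x_i-s,y)-2u_h(x_i,y)+u_h(x_i+s,y)$$

satisfies $\sigma b=|b|$ $\nu$-almost everywhere. By Lemma 4.2, $b\le0$ somewhere in each $K_j\subset I$. The same second difference of $u^h$ equals $\varepsilon h^2s^2p(y)$.

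Restrict $K_j$ to a fixed interval on which $p\ge c$. Then $|u^h-u_h|\ge ch^2$ at a point of one of the three vertical edges involved. Let $T\subset B$ be a cell adjacent to that edge. On $T$ the error vanishes at the vertices. It differs from a polynomial of fixed degree by a function of size $O(h^3)$ with gradient $O(h^2)$. Consequently

$$\|u^h-u_h\|_{L^1(T)}\ge ch^4,\qquad\|\nabla(u^h-u_h)\|_{L^1(T)}\ge ch^3.$$

There are at least $ch^{-2}$ pairs $(i,j)$, and each cell arises from at most six of them. Summation completes the proof. ∎

## 5. The inflection layer.

The data in Theorem 4.1 depend on $h$. We now fix $u\in C^\infty(\overline\Omega)$ and assume that

$$u_{xy}>0,\qquad u_{yy}>0,\qquad u_{xx}=a\,d^m\quad\text{on }\overline\Omega,\qquad d=x-\gamma(y).\tag{5.1}$$

Here $m$ is an odd positive integer, and $a>0$ and $\gamma:[0,1]\to(0,1)$ are smooth. Other constant signs reduce to these by reflections and $u\mapsto-u$. Define

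$$L=h^{2/(m+2)},\qquad\operatorname{gap}(v)=\widetilde J_h(v)-\min_{Y_h}\widetilde J_h.$$

For fixed $0\le y'<y''\le1$, let $\Gamma=\{|d|\le L,\ y'\le y\le y''\}$. The lower bound below requires that

$$k\ge4,\qquad\text{or}\qquad|h_j-h_{j-1}|\ge\kappa h\ \text{ for all }j.\tag{5.2}$$

**Theorem 5.1.** *Assume (5.1), and let $1<\alpha\le\infty$ and $1\le q\le\infty$.*

1. *If (5.2) holds, there is $c_0>0$ such that for small $h$*

$$\operatorname{gap}(v)+L^{-2}\|u-v\|_{L^1(\Gamma)}\ge2c_0L^{m+1}\qquad\forall v\in Y_h.\tag{5.3}$$

   *Hence every $v\in Y_h$ with $\operatorname{gap}(v)\le c_0L^{m+1}$, and in particular every minimizer of $\widetilde J_h$, satisfies $\|u-v\|_{L^q(\Gamma)}\ge ch^2L^{1/q}$.*

2. *For every $\eta>0$ there is $C_\eta$ such that, for small $h$, some $v\in Y_h$ satisfies $\operatorname{gap}(v)\le\eta L^{m+1}$ and $\|u-v\|_{L^q(\Omega)}\le C_\eta h^2L^{1/q}$.*

The proof is in the appendix. For a simple inflection curve, as in (3.1), the two parts show that under (5.2), and for each fixed $0<\eta\le c_0$,

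$$\min\big\{\|u-v\|_{L^q(\Omega)}:v\in Y_h,\ \operatorname{gap}(v)\le\eta h^{4/3}\big\}\asymp h^{2+2/(3q)}.$$

The order is $8/3$ in $L^1$ and $7/3$ in $L^2$, however large the degree.

The polynomials $u=d^{m+2}+(m+2)^2(xy+y^2)$, with $\gamma=(1+y)/3$, satisfy (5.1) for every odd $m$. So under (5.2), no $L^1$-order greater than two holds for all fixed polynomial data.

The width $L$ has a simple interpretation. A corrugation of height $ch^2$ between the horizontal mesh lines preserves the signs of $v_{xy}$ and $v_{yy}$, so it costs nothing in those two terms. The remaining term uses this freedom to straighten the profile $d^{m+2}$ over a length $L$ with $L^{m+2}=h^2$. This is the taut string mechanism familiar from total variation regression [10].

*Remark 5.1.* The tolerance in such lower bounds must tend to zero. For $\alpha\ge1$ and smooth nonaffine $u$, Lemma 2.1 and lower semicontinuity give $\widetilde J_h(U)/\min\widetilde J_h\to1$. Thus the fourth-order interpolant $U$ is eventually an almost minimizer in the sense of [2, Definition 2.1], for any fixed constant $c_a>1$. In the setting of Theorem 5.1(1), accuracy is lost when the minimization problem is solved *too well*.

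## 6. Conclusion.

On rectangular meshes, $L^1$-minimization of the Hessian is a second-order method for smooth data. In the maximum norm this holds near a generic inflection point. In the mean it holds in the worst case, on uniform meshes with $\alpha>1$. Raising the degree or the penalty, or selecting among the minimizers, does not help.

We have not proved that an exact minimizer attains the upper bound of Theorem 5.1. We also do not know the best $L^q$-order, $q<\infty$, for a fixed function when $k=3$ and the mesh is uniform. That case is covered by Theorems 3.1 and 4.1, which concern exact minimizers, but not by (5.2).

## Appendix. Proof of Theorem 5.1.

We first prove four lemmas. Throughout, $h$ is small, $L^{m+2}=h^2$, and $e=v-U$. Let $s=1$ where $d\ge0$ and $s=-1$ where $d<0$. By (5.1),

$$U_{xy},\,U_{yy}\ge c,\qquad c|d|^m-Ch^2\le sU_{xx}\le C|d|^m+Ch^2.\tag{A.1}$$

For $v\in X_h$ we define a nonnegative *excess measure* $\mathcal E_v$. On cells it has density

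$$2(sv_{xx})^-+4(v_{xy})^-+2(v_{yy})^-.$$

On vertical edges it has line density $\alpha|[v_x]|-s[v_x]$, and on horizontal edges $\alpha|[v_y]|-[v_y]$.

Write $z_x^\gamma(y)$ for the left limit of $z_x(\cdot,y)$ at $\gamma(y)$. If $z\in X_h$ vanishes on all cells touching $\partial\Omega$, integration of the signed terms gives

$$\widetilde J_h(v+z)-\widetilde J_h(v)=\mathcal E_{v+z}(\Omega)-\mathcal E_v(\Omega)-2\int_0^1z_x^\gamma\,dy.\tag{A.2}$$

When $\alpha=\infty$, all functions used below are $C^1$ by (2.3), and the edge terms are absent.

**Lemma A.1** (corrugation). *Assume (5.2). There is $w\in W_h$ with $\mathcal E_{U+w}=\mathcal E_U$ and $2\int w_x^\gamma\,dy\ge c_1L^{m+1}$, where $c_1>0$ is fixed. It is supported where $|d|\le4L$ and $y$ is within $h$ of the middle third of $[y',y'']$.*

*Proof.* If $k\ge4$, let $b_j=t^2(1-t)^2$ on $K_j$ and zero elsewhere. Otherwise let $b_j=h^{-1}\operatorname{sgn}(h_j-h_{j-1})\phi_j$. The integrals of these functions are $h_j/30$ and $|h_j^2-h_{j-1}^2|/(12h)$, respectively. So $\int b_j\ge ch$ in both cases.

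Take $F\in C_c^\infty(-3,3)$ with $F(t)=t$ on $[-2,2]$, and set

$$w=\varepsilon h^2\sum_j\Pi\Big[F\Big(\frac{\,\cdot-\gamma(y_j)}L\Big)\Big](x)\,b_j(y),$$

where $y_j$ runs over the middle third of $[y',y'']$. Then $|w_{xy}|+|w_{yy}|\le C\varepsilon$ and $|w_{xx}|\le C\varepsilon L^m$, and $w_{xx}=0$ where $|d|\le L$. By (A.1), $\mathcal E_{U+w}=\mathcal E_U$ for a small fixed $\varepsilon>0$. Finally, $w_x^\gamma=\varepsilon L^{m+1}\sum_jb_j$. ∎

For fixed $y$, let $\mathcal E^y=2(sD_{xx}v(\cdot,y))^-$, a measure in $x$. Since $\alpha>1$, we have $\mathcal E^y\,dy\le\mathcal E_v$.

**Lemma A.2** (horizontal lines). *Suppose that $v\in Y_h$ and $|e|\le Ch^2$. Let $\ell$ be small with $\ell^m\ge h^2$. Then, for each $y$,*

$$2(e_x^\gamma)^+\le\tfrac12\mathcal E^y(|d|\le\ell)+C\ell^{m+1}+C\ell^{-2}\int_{|d|\le\ell}|e|\,dx.\tag{A.3}$$

*If $\ell\ge L$, then*

$$\int_{|d|\le\ell}|e_{xx}|\,dx\le C\ell^{m+1}+\mathcal E^y(|d|\le2\ell)+2(e_x^\gamma)^-.\tag{A.4}$$

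*If $\ell\ge4L$ and $A_\ell=\{\ell/2\le|d|<4\ell\}$, then*

$$|e_x|\le CL\ell^m+\mathcal E^y(A_\ell)\qquad\text{a.e. where }\tfrac34\ell\le|d|\le3\ell.\tag{A.5}$$

*Proof.* By (A.1), on $\{|d|\le4\ell\}$ we have

$$sD_{xx}e\ge-\tfrac12\mathcal E^y-C\ell^m\,dx.\tag{A.6}$$

Integrate $e_x$ against a nonnegative bump supported in an interval $I$. This shows that $I$ contains a point where $e_x\le C|I|^{-2}\int_I|e|$, and a point where $-e_x$ obeys the same bound. Both points can be chosen off the nodes. For non-nodal points $x_-<\gamma(y)<x_+$,

$$\int_{(x_-,x_+)}s\,D_{xx}e=e_x(x_+)+e_x(x_-)-2e_x^\gamma.\tag{A.7}$$

Choose $x_\pm$ with the upper bound on $e_x$ in $\{0<\pm d<\ell\}$. Then (A.6) and (A.7) give (A.3).

Choose them instead in $\{\ell<\pm d<2\ell\}$, so that $e_x(x_\pm)\le Ch^2/\ell\le C\ell^{m+1}$. Then (A.4) follows from (A.6), (A.7), and the identity $|D_{xx}e|=sD_{xx}e+2(sD_{xx}e)^-$.

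For (A.5), each interval of length $L$ adjacent to the given point contains points where $\pm e_x\le Ch^2/L\le CL\ell^m$. By (A.6), the interval on one side yields the upper bound and the interval on the other side yields the lower bound. ∎

We next introduce cutoffs with values in $[0,1]$. Let $\zeta_2(y)$ be smooth, supported in $[y'+L/2,\,y''-L/2]$, and equal to $1$ on $[y'+L,\,y''-L]$, with $|\zeta_2^{(j)}|\le CL^{-j}$. Let $\zeta_1(x)$ be the analogous cutoff for $[0,1]$. Fix a smooth $\psi$ with $\psi(t)=0$ for $|t|\le1$ and $\psi(t)=1$ for $|t|\ge2$. Set

$$N=6(m+2),\qquad\theta_0=(\zeta_1\zeta_2)^N,\qquad Z=\int\theta_0\,d\mathcal E_v+\int\zeta_2^N(e_x^\gamma)^-\,dy.$$

In a fixed neighborhood of the curve, $\theta_0=\zeta_2^N$ depends only on $y$. The commutator bounds in the next proof are of the superapproximation type used by Nitsche and Schatz [11].

**Lemma A.3** (blending). *Suppose that $v\in Y_h$ and $|e|\le Ch^2$. Put $z=\Pi(\theta e)$ and $\tilde v=v-z\in Y_h$.*

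(a) *If $\theta=\theta_0$, then $\int z_x^\gamma\,dy=\int\zeta_2^Ne_x^\gamma\,dy+O(h^2)$, and*

$$\mathcal E_{\tilde v}(\Omega)\le\mathcal E_v(\Omega)-\tfrac78\int\theta_0\,d\mathcal E_v+o(1)(L^{m+1}+Z).$$

(b) *If $\theta=\theta_0\,\psi(d/\ell)^N$, where $\ell=RL$ and $R\ge4$ is fixed, then*

$$\mathcal E_{\tilde v}(\Omega)\le\mathcal E_v(\Omega)+\frac CRL^{m+1}+C\int_{A_\ell}\theta_0\,d\mathcal E_v+o(1)(L^{m+1}+Z).$$

*Here $C$ is independent of $R$, and $o(1)$ refers to $h\to0$.*

*Proof. Step 1: commutators.* Put $\epsilon=h/L\le h^{1/3}$, $t=\epsilon^{1/(m+2)}$, and $\delta=\epsilon/t$. Then $t^N\le h^2$ and $\delta\to0$.

In both cases $\theta=\zeta^N$ with $|D^j\zeta|\le CL^{-j}$. Hence, at every point of $\overline T$,

$$\omega_T:=\sum_{j=1}^3h^j\|D^j\theta\|_T\le C\epsilon(\zeta+\epsilon)^{N-1}\le C\min\{\epsilon,\ \delta(\theta+h^2)\}.\tag{A.8}$$

The last step uses $(\zeta+\epsilon)^{N-1}\le t^{-1}(\zeta+t)^N$.

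For $P\in\overline T$, we have $z-\theta(P)e=\Pi f$ on $T$, where $f=(\theta-\theta(P))e$. Scaling and (2.3) give, on $T$ and on each of its edges $F$,

$$|D^jz-\theta D^je|\le C\omega_Th^{2-j}\quad(j=1,2),\qquad\big|[\partial_nz]-\theta[\partial_nv]\big|\le C\omega_T\|[\partial_nv]\|_{L^\infty(F)}.\tag{A.9}$$

Because $\Pi$ reproduces affine functions of $x$, we also have $\|(\Pi f)_{xx}\|_T\le C(\|f_{xx}\|_T+h\|f_{xxy}\|_T)$. Therefore

$$|z_{xx}-\theta e_{xx}|\le C\omega_T\|e_{xx}\|_T+CH_T,\tag{A.10}$$

where

$$H_T=\big(\|\theta_x\|_T+h\|\theta_{xy}\|_T\big)\|e_x\|_T+\big(\|\theta_{xx}\|_T+h\|\theta_{xxy}\|_T\big)\|e\|_T.$$

In case (a), $\omega_T$ vanishes near the curve except in rows of total height $O(L)$. So (A.9) gives the first claim of (a), with error $O(L\epsilon h)=O(h^2)$.

*Step 2: terms with a sign margin.* By (A.1), (A.8), and (A.9),

$$\tilde v_{yy}\ge(1-\theta)v_{yy}+c\theta-C\delta(\theta+h^2)\ge(1-\theta)v_{yy}-Ch^2.$$

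The same final inequality holds for $\tilde v_{xy}$. It also holds for $s\tilde v_{xx}$ where $|d|\ge\rho:=C_1\delta^{1/m}$, if $C_1$ is large. Note that $\rho\to0$ and $\rho/L\to\infty$.

On an edge $F$, the new excess is at most

$$\int_F(1-\theta)\,d\mathcal E_v+C\delta\int_F(\theta+h^2)|[\partial_nv]|.$$

Here $(\alpha-1)|[\partial_nv]|$ is bounded by the line density of $\mathcal E_v$. Also $\sum_F\int_F|[\partial_nv]|\le C$, because $|e|\le Ch^2$. Altogether,

$$\mathcal E_{\tilde v}(\Omega)\le\int(1-\tfrac78\theta)\,d\mathcal E_v+Ch^2+2\int_{|d|\le\rho}\big(|z_{xx}-\theta e_{xx}|-c\theta|d|^m\big)^+.\tag{A.11}$$

Since $h^2=o(L^{m+1})$, it remains to estimate the contributions of the two terms of (A.10) to the last integral.

*Step 3: the first term.* Its contribution is at most $C\sum_T\omega_T\int_T|e_{xx}|$, summed over the cells meeting $\{|d|\le\rho\}$. Such a cell has $\omega_T\ne0$ only if it lies in certain rows of total height $O(L)$ or, in case (b), in $\{|d|\le3\ell\}$.

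Apply (A.4) with width $2\rho$ in the first region and width $3\ell$ in the second. Use $\omega_T\le C\epsilon$ on the first term of (A.4), and $\omega_T\le C\delta(\theta_0+h^2)$ on the other two, which are bounded uniformly in $y$. The contribution is then at most

$$CL\epsilon\rho^{m+1}+C\epsilon\ell^{m+1}+C\delta(Z+h^2),$$

where the middle term is absent in case (a). We have $L^{m+1}=h\epsilon$, and

$$L\epsilon\rho^{m+1}=Ch\,\epsilon^{(m+1)^2/(m(m+2))}=o(h\epsilon).$$

So this contribution is $o(1)(L^{m+1}+Z)$. In case (a), $H_T=0$ near the curve, and the proof of (a) is complete.

*Step 4: the second term in case* (b). Only cells meeting $\{\ell\le|d|\le2\ell\}$ contribute, and there are $O(\ell/h)$ of them in each row. Let $\overline{\mathcal E}_T$ be the mean of $\mathcal E^y(A_\ell)$ over the ordinates of $T$. Then (A.5) and norm equivalence give

$$\|e_x\|_T\le CL\ell^m+C\overline{\mathcal E}_T.$$

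Also $\|e\|_T\le C\ell^{m+2}/R$. By (A.8) for $\theta_0$, the function $\theta_0+h^2$ varies by a bounded factor on $T$ and dominates $ch\|\nabla\theta_0\|_T$. Writing $\psi$ for $\psi(d/\ell)$, we obtain on $T$

$$H_T\le C(\theta_0+h^2)\Big(\frac{\ell^m}R(\psi+\epsilon)^{N-3}+\frac{\overline{\mathcal E}_T}\ell\Big).$$

On these cells $c\theta|d|^m\ge c'\theta_0\psi^N\ell^m$. Young's inequality gives $CR^{-1}\psi^{N-3}\le c'\psi^N+CR^{-N/3}$, and $\epsilon^{N-3}\le h^2$. Hence the integral of $(CH_T-c\theta|d|^m)^+$ over these cells is at most

$$C\ell^{m+1}R^{-N/3}+C\int_{A_\ell}\theta_0\,d\mathcal E_v+Ch^2.$$

Since $N/3\ge m+2$, the first term is at most $CL^{m+1}/R$. ∎

**Lemma A.4.** *In case* (a) *of Lemma A.3, for each fixed $\lambda\in(0,1]$ and small $h$,*

$$\widetilde J_h(v)-\widetilde J_h(\tilde v)\ge\tfrac14Z-\big(C\lambda^{m+1}+o(1)\big)L^{m+1}-C(\lambda L)^{-2}\|e\|_{L^1(\Gamma)},$$

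*with $C$ independent of $\lambda$.*

*Proof.* By (A.2) and Lemma A.3(a), the left side is at least

$$\tfrac78\int\theta_0\,d\mathcal E_v+2\int\zeta_2^N(e_x^\gamma)^-\,dy-2\int\zeta_2^N(e_x^\gamma)^+\,dy-o(1)(L^{m+1}+Z).$$

Bound the third term by (A.3) with $\ell=\lambda L$. This leaves at least $\frac38Z$, which absorbs $o(1)Z$. ∎

*Proof of part 1 of Theorem 5.1.* Let $v$ minimize $\widetilde J_h(v)+L^{-2}\|v-U\|_{L^1(\Gamma)}$ over $Y_h$. By Lemma 2.1, $|e|\le Ch^2$. Let $\tilde v$ be as in Lemma A.3(a), and let $w$ be the corrugation of Lemma A.1.

Since $\tilde v=U$ near the support of $w$, (A.2) gives $\widetilde J_h(\tilde v+w)\le\widetilde J_h(\tilde v)-c_1L^{m+1}$. Combining this with Lemma A.4 for a small fixed $\lambda$, we find

$$\operatorname{gap}(v)\ge\widetilde J_h(v)-\widetilde J_h(\tilde v+w)\ge\tfrac12c_1L^{m+1}-CL^{-2}\|v-U\|_{L^1(\Gamma)}.$$

Thus $\operatorname{gap}(v)+L^{-2}\|v-U\|_{L^1(\Gamma)}\ge cL^{m+1}$. By the choice of $v$, the same inequality holds for every element of $Y_h$. Since $L^{-2}\|u-U\|_{L^1(\Gamma)}\le Ch^2L^{m+1}$, this proves (5.3).

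If $\operatorname{gap}(v)\le c_0L^{m+1}$, then $\|u-v\|_{L^1(\Gamma)}\ge c_0h^2L$. Hölder's inequality with $|\Gamma|\le2L$ gives the $L^q$ bound.

*Proof of part 2.* Take $[y',y'']=[0,1]$, and let $v$ be a minimizer. By Lemma 2.1, $\|e\|_{L^1(\Gamma)}\le Ch^2L$. The left side in Lemma A.4 is nonpositive, so the choice $\lambda=1$ gives $Z\le CL^{m+1}$.

We select the transition region by De Giorgi's slicing argument. Fix an integer $n\ge4$. The sets $A_\ell$ with $\ell=8^inL$, $0\le i<n$, are disjoint. One of them therefore satisfies $\int_{A_\ell}\theta_0\,d\mathcal E_v\le CL^{m+1}/n$.

Let $\tilde v$ be given by Lemma A.3(b) for this $\ell$. Now $z$ vanishes near the curve, so (A.2) yields

$$\operatorname{gap}(\tilde v)\le\big(C/n+o(1)\big)L^{m+1}.$$

This is at most $\eta L^{m+1}$ if $n$ is chosen large and then $h$ small.

Finally, $|\tilde v-U|\le Ch^2$ everywhere, and $\tilde v=U$ outside a set of area at most $C_nL$ along the curve and the boundary. Hence

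$$\|u-\tilde v\|_{L^q(\Omega)}\le C_\eta h^2L^{1/q}+Ch^4,$$

and the last term is of lower order. ∎
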